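# Purifying the Scale of Interaction Effects: When Rankings Identify Models with Many Weak, Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional ANOVA identifies main effects and interactions once a scale for the outcome is fixed. An increasing transformation of the outcome preserves the ranking of all inputs, yet it can create interactions and reverse main effects. We determine when the ranking stably fixes the scale, for piecewise-constant models of independent features whose bin probabilities are bounded below. Suppose a model has interactions of order at most $k$ and every feature has small influence. Among models of order at most $k$, its ranking then determines all of its standardized pure effects, unless a model of order at most $k/2$ ranks almost identically. The error is linear in the fraction of misranked pairs, plus a term that vanishes with the influences. The constants do not depend on the number of features, no smoothness is assumed, and the exception is necessary for such stability. Even in the exceptional case, two such models with nearly the same ranking are close to polynomials in one common score. Outside that case, linear programming followed by purification recovers the effects from noiseless comparisons.

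## 1 Motivation

Many outcomes have a meaningful order but no privileged unit. Risk scores and assay readouts are examples. An additive model with interactions for such an outcome takes the form

$$Y=\varphi(F(X)),\qquad F(X)=\sum_{|u|\le k}f_u(X_u),\tag{1}$$

where $\varphi$ is unknown and strictly increasing. Lengerich et al. [1] showed how to make the terms $f_u$ identifiable when $F$ is given. They also pointed out that taking logarithms removes the interaction from $X_1X_2$. Their pure effects thus depend on a choice of scale, while the data in (1) reveal only how $F$ ranks its inputs. Two examples show what can go wrong.

### 1.1 Two Boolean Variables

Let $X_1,X_2$ be independent uniform signs, and consider two models.

| | $F(+,+)$ | $F(-,-)$ | $F(-,+)$ | $F(+,-)$ | $f_1$ | $f_2$ | $f_{12}$ |
|---|---|---|---|---|---|---|---|
| (a) | 10 | 2 | 1 | 0 | $\frac74X_1$ | $\frac94X_2$ | $\frac{11}4X_1X_2$ |
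| (b) | 10 | 9 | 8 | 0 | $-\frac74X_1$ | $\frac94X_2$ | $\frac{11}4X_1X_2$ |

Both are purified and they have the same ranking, but they disagree about the sign of a main effect. A few influential features leave gaps between the values of the model, and $\varphi$ can stretch each gap separately.

### 1.2 Polynomials of a Score

Many weak features close these gaps, but a second ambiguity remains. Let $H=d^{-1/2}\sum_{i\le d}X_i$ for independent uniform signs. The models $H$ and $H+H^3$ have the same ranking. The first has no interactions. For large $d$, the second has about $6/22$ of its variance in pure three-way interactions.

### 1.3 Contributions

We show that these two examples account for all of the ambiguity. Throughout, the features are independent and binned, with bin probabilities bounded below.

- We prove that a model of order $k$ with small influences is stably determined by its ranking if that ranking is far from those of order $k/2$, and that this condition is necessary (Theorems 1 and 2).
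- We prove that two models of bounded order with nearly the same ranking are close to polynomials in a common score, after conditioning on any influential features (Theorems 3 and 4).
- We give a linear programming algorithm that recovers the pure effects in (1) from noiseless comparisons, under the conditions of Theorem 1 (Theorem 5).

## 2 Related Work

The functional ANOVA [2, 3] and its computation [1, 4, 5] are usually studied on a fixed outcome scale. Recent work on the identifiability of interactions examines the support of the features [6], which is a different source of ambiguity.

Choosing a scale that makes a model additive is an old idea [7, 8], as is the warning that some interactions can be transformed away [9]. For models without interactions, uniqueness of the additive scale is a basic result of conjoint measurement [10]. The closest statistical result is that of Horowitz and Mammen [11, Proposition 3.1], who identify a continuously differentiable additive model with unknown link. Han [12] identifies a linear index from ranks, using a continuously distributed regressor. In genetics, an unknown link is routinely fitted in order to separate it from specific interactions [13, 14], and rankings have been used to certify that an interaction is present [15]. We allow interactions of any fixed order, discrete features and approximate agreement of rankings, with bounds uniform in the dimension.

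Diakonikolas and Kane [16] show that low-order effects robustly determine the sign of a polynomial. Our target is the polynomial itself.

Our proofs borrow several tools. The invariance principle [17] moves the problem to Gaussian polynomials. For these, a vanishing Jacobian is known to imply an algebraic relation [18], and a large Jacobian gives a regular joint law [19]. Lemma 3 is a simple estimate of the latter kind. That algebraically dependent polynomials are polynomials in a common one goes back to Lüroth, Gordan and Noether [20]. The inner polynomial can be found as an approximate root [21]. Our main technical step, Lemma 5, is a stable form of this algebraic theorem whose constants do not depend on the number of variables.

## 3 Functional ANOVA and Rankings

Let $X_1,\dots,X_d$ be independent. Each takes finitely many values, called bins, and every bin has probability at least $\alpha$. A *model* is any real function of $X$. It has a unique functional ANOVA decomposition $F=\sum_uf_u(X_u)$, in which each $f_u$ has mean zero in each of its arguments. These are the *pure effects* of [1].

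The *order* of $F$ is the largest $|u|$ with $f_u\ne0$. An ensemble of depth-$k$ trees that split between bins has order at most $k$. We write $\|\cdot\|$ for the $L^2$ norm, so that

$$\|F-G\|^2=\sum_u\|f_u-g_u\|^2$$

measures the error in all pure effects together. A model is *standardized* if it has mean 0 and variance 1. The *influence* of feature $i$ is

$$\operatorname{Inf}_i(F)=\sum_{u\ni i}\|f_u\|^2 .$$

For a standardized model this is the total Sobol index.

With $X'$ an independent copy of $X$, the *rank distance* is

$$D(F,G)=\Pr\big[\operatorname{sgn}(F(X)-F(X'))\ne\operatorname{sgn}(G(X)-G(X'))\big].$$

It satisfies the triangle inequality and is unchanged by strictly increasing transformations of either model.

The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\alpha$. They may change between occurrences.

## 4 Pure Scales

Purification prefers effects of low order. We apply the same preference to the scale.

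**Definition 1.** A standardized model is on a *pure scale* if no model of smaller order has the same ranking.

It turns out that only models of at most half the order matter. Define

$$\rho_k(F)=\inf\{D(F,H):\ H\text{ has order at most }k/2\}.$$

For a pairwise model, $\rho_2(F)$ is the fraction of pairs misranked by the best model without interactions.

### 4.1 Identifiability and Stability

**Theorem 1.** *Let $F,G$ be standardized models of order at most $k$. Suppose all influences of $F$ are at most $\tau\le1$, and $\rho_k(F)>0$. Then*

$$\|F-G\|\le C\rho_k(F)^{-C}\big(D(F,G)+\tau^c\big).$$

Nothing is assumed about the influences of $G$. The term $\tau^c$ cannot be dropped: no additive model has the ranking of Section 1.1, so there $\rho_2(F)>0$, while $D=0$. The exponent 1 on $D$ is optimal (Appendix A.7).

When $\rho_k(F)$ is small, stability fails badly.

**Theorem 2.** *Let $k\ge2$, and let $F$ be standardized, of order at most $k$, with influences at most $\tau$. If $\rho_k(F)+\tau<\delta\le c$, there is a standardized $G$ of order at most $k$ with*

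$$D(F,G)\le2\delta,\qquad\|F-G\|\ge c\,(\log(1/\delta))^{-k/4}.$$

### 4.2 Models with the Same Ranking

The next result needs no condition on $\rho_k$.

**Theorem 3.** *Let $F,G$ be standardized models of order at most $k$, and let the influences of $F$ be at most $\tau\le1$. There are an integer $e$ with $1\le e\le\operatorname{order}(F)$, a standardized model $H$ of order at most $e$, and polynomials $P,Q$ of degree at most $k/e$ with coefficients bounded by $C$, such that*

$$\|F-P(H)\|+\|G-Q(H)\|+D(F,H)\le C\big(D(F,G)+\tau\big)^c .$$

In the limit of small influences, the pure scale is therefore unique and generates every other scale of bounded order.

**Corollary 3.1.** *Fix $k,\alpha$. Let $F_n$ be standardized models of order at most $k$ whose largest influence tends to 0. Along a subsequence, there are $e\le k$ and standardized models $H_n$ of order at most $e$ such that $D(F_n,H_n)\to0$ and the following holds. For any standardized $G_n$ with $D(F_n,G_n)\to0$:*

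1. *If the $G_n$ have order at most $e$, then $\|G_n-H_n\|\to0$.*
2. *If the $G_n$ have bounded order, then $\|G_n-Q_n(H_n)\|\to0$ for polynomials $Q_n$ of bounded degree.*

Without any assumption on influences, a common score exists within strata.

**Theorem 4.** *Let $F,G$ be standardized models of order at most $k$ with $D(F,G)\le\delta$, where $0<\delta\le1$. There is a set $T$ of at most $2k/\delta$ features with the following property. For all values $x_T$ outside a set of probability $C\delta^c$,*

$$\mathbb E\big[(F-P(H))^2+(G-Q(H))^2\mid X_T=x_T\big]\le C\delta^c$$

*for some $e\ge1$, some model $H$ of the remaining features of order at most $e$, and some polynomials $P,Q$ of degree at most $k/e$. These may depend on $x_T$.*

The strata are the ambiguity of Section 1.1, and the polynomials are the ambiguity of Section 1.2. The proofs are in Appendix A.

## 5 Calculating the Pure Scale

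Suppose we observe $n\ge2$ independent pairs $(X,X')$, together with the sign of $Y-Y'$ under (1). Each comparison is a linear constraint on the effect tables.

**Algorithm 1 (Purify-Scale).**

1. For $e=1,2,\dots$, use linear programming to look for a model $G$ of order at most $e$ such that, for every observed pair, $G(X)-G(X')$ is at least $1$, equal to $0$, or at most $-1$, according to the sign of $Y-Y'$.
2. Stop at the first feasible $e$ and standardize the solution. If it is constant, use $0$.
3. Purify its tables as in [1], and return the effects $\hat f_u$.

The algorithm needs neither $\varphi$ nor $k$.

### 5.1 Convergence and Correctness

Let $K\le(1+d/\alpha)^k$ be the dimension of the space of models of order at most $k$.

**Theorem 5.** *Let $F$ in (1) satisfy the assumptions of Theorem 1. Algorithm 1 solves at most $k$ linear programs, each with $n$ constraints and at most $K$ variables. With probability at least $1-\beta$,*

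$$\Big(\sum_u\|\hat f_u-f_u\|^2\Big)^{1/2}\le C\rho_k(F)^{-C}\Big(\frac{K\log n+\log(1/\beta)}n+\tau^c\Big).$$

## 6 Discussion

### 6.1 The Logarithm Revisited

The example $\log(X_1X_2)$ of [1] meets both obstructions at once. It has two influential features, and for positive inputs $X_1X_2$ ranks like an additive model. Theorem 1 shows that these are the only ways for the effects of a pairwise model to depend substantially on a choice between pairwise scales. If influences are small enough and every additive model misranks a fixed fraction of pairs, then all standardized pairwise models that rank correctly have nearly the same pure effects.

### 6.2 Limitations

The constants come in part from Łojasiewicz's inequality. They are not explicit and may be large, so the bounds do not yet give numerical guarantees for a particular dataset. The results concern independent features, and Theorem 5 assumes noiseless comparisons. Theorem 1 itself applies to any estimator of order at most $k$ whose rank distance can be bounded.

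## 7 Conclusions and Future Work

For models of many weak, independent, binned features, a preference for low order resolves the choice of scale as well as the allocation of effects. The resulting scale is asymptotically unique, and all other scales of bounded order are asymptotically polynomials in it. Natural next questions are the best exponent of $\rho_k$ in Theorem 1, efficient recovery from noisy ranks, and conditions under which dependent features give the same conclusion.

## A Analysis

Similar rankings confine $(F,G)$ to a planar set of small area. For the corresponding Gaussian polynomials, this forces a small Jacobian. A small Jacobian yields a common score, which we show has the right ranking and then carry back to the bins.

We assume that error parameters are below a suitable constant whenever the claim is otherwise trivial after enlarging $C$.

### A.1 Standard Tools

A *Gaussian polynomial* is a polynomial in a standard Gaussian vector of any finite dimension. For each feature, choose an orthonormal basis of its centered functions. A model $F$ is a polynomial in these basis functions. Replacing them by independent standard Gaussians, one group per feature, gives a Gaussian polynomial $F^*$ with at most one variable from each group in each monomial. The map $F\mapsto F^*$ is a linear isometry that takes order to degree.

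For a polynomial $P$ in one or two variables, $|P|$ denotes its largest absolute coefficient. All degrees below are bounded in terms of $k$.

**(T1) Hypercontractivity** [22]. A model or Gaussian polynomial $A$ of degree $n$, or a hybrid of the two, satisfies $\|A\|_q\le(C\sqrt q)^n\|A\|$ for $q\ge2$. By the Paley–Zygmund inequality, $\Pr[|A|\ge\|A\|/2]\ge c$.

**(T2) Anticoncentration** [23]. A nonzero Gaussian polynomial of degree at most $n$ satisfies $\Pr[|A|\le s\|A\|]\le Cns^{1/n}$.

Together these give, for Gaussian polynomials,

$$c\|A\|\|B\|\le\|AB\|\le C\|A\|\|B\|.\tag2$$

For a standardized Gaussian polynomial $H$, they also give

$$c|P|\le\|P(H)\|\le C|P|,\qquad D(H,A)\le C\|H-A\|^c.\tag3$$

Indeed, the Gram matrix of $1,H,\dots,H^n$ has bounded entries. Its determinant is $\mathbb E\prod_{a<b}(H_a-H_b)^2/(n+1)!$ for independent copies $H_0,\dots,H_n$, and this is at least $c$ by (2). The second bound follows from (T2) for $H_0-H_1$ and Chebyshev's inequality.

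**(T3) Invariance** [17]. Let $F,G$ have order at most $k$, norms at most $C$ and influences at most $\sigma$. If the third derivatives of $\Psi$ are bounded by $b(1+|y|)^{C}$, then

$$|\mathbb E\Psi(F,G)-\mathbb E\Psi(F^*,G^*)|\le Cb\sqrt\sigma.$$

To obtain this form, replace one feature at a time and expand to second order. Those terms agree in expectation. By (T1), the remainder at feature $i$ is at most $Cb(\operatorname{Inf}_iF+\operatorname{Inf}_iG)^{3/2}$, and the influences sum to at most $C$.

Let $S^w$ be the $w$-neighborhood of a Borel set $S\subset\mathbb R^2$ in the maximum norm. Smoothing an indicator gives

$$\Pr[(F^*,G^*)\in S^w]\ge\Pr[(F,G)\in S]-C\sqrt\sigma\,w^{-3},\tag4$$

and the same holds with the two pairs exchanged. Suppose both variances are at least $1/2$. Taking $w=\sigma^{1/8}$ and using (T2), we get

$$\Pr[F\in I]\le C(|I|+\sigma)^c\ \text{ for intervals }I,\qquad|D(F,G)-D(F^*,G^*)|\le C\sigma^c.\tag5$$

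For the second bound, apply (4) to the differences $F(X)-F(X')$ and $G(X)-G(X')$.

**(T4) Łojasiewicz's inequality** [24]. If a real polynomial $v$ vanishes at every real zero of a real polynomial $u$, then on any closed ball $|v|^{N_0}\le C'|u|$ for some $N_0,C'$.

### A.2 From Rankings to a Thin Band

A *band* is a set $\{(x,y):x\in I,\ |y-b(x)|\le\ell(x)\}$, where $I$ is an interval and $b,\ell$ are Borel. For $0<\gamma\le1$ and a nondecreasing $\psi:\mathbb R\to[-1/\gamma,1/\gamma]$, define the band

$$S(\psi,s)=\{(x,y):|x|\le1/\gamma+s,\ \ \psi(x-s)-s\le y\le\psi(x+s)+s\}.$$

For $s\le1$ its area is at most $12s/\gamma$. Also $S(\psi,s)^w\subset S(\psi,s+w)$.

With one auxiliary uniform variable $\xi$ on $(0,1)$, define the randomized rank

$$U_F=(1-\xi)\Pr[F(X')<F(X)\mid X]+\xi\Pr[F(X')\le F(X)\mid X].$$

It is uniform, and $F=q_F(U_F)$ for the quantile function $q_F$. Comparing the indicators inside these probabilities gives the footrule inequality (compare [25])

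$$\mathbb E|U_F-U_G|\le D(F,G).\tag6$$

**Lemma 1.** *Let $F,G$ be standardized, $\delta>0$, $0<\gamma\le1$ and $s=4\delta/\gamma^3$.*

*(a) If $U,U'$ are uniform and $\mathbb E|U-U'|\le\delta$, then $\Pr[|q_G(U)-q_G(U')|>s]\le4\gamma$.*

*(b) If $D(F,G)\le\delta$, then $\Pr[(F,G)\in S(\psi,s)]\ge1-5\gamma$ for some $\psi$.*

*Proof.* Let $q$ be $q_G$ clipped to $[-1/\gamma,1/\gamma]$, and extend it outside $(0,1)$ by these two extreme values. Put $a=\delta/\gamma$. Outside probability $3\gamma$, neither quantile is clipped and $|U-U'|\le a$. The difference is then at most $q(U+a)-q(U-a)$, whose mean is at most $4a/\gamma$. Markov's inequality proves (a).

For (b), take $U=U_G$, $U'=U_F$ and $\psi(x)=q(\Pr[F\le x])$. We have $\psi(F-s)\le q(U_F)\le\psi(F+s)$. On the event just used, $|G-q(U_F)|\le s$. Finally, $\Pr[|F|>1/\gamma]\le\gamma$. ∎

**Lemma 2.** *There is a constant $c_0\in(0,1/16]$ with the following property. Let $F,G$ be standardized of order at most $k$, let $F$ have influences at most $\tau$, and suppose $\delta:=D(F,G)+\tau^{c_0}\le c$. There is a centered model $\bar G$ of order at most $k$, with influences at most $\sqrt\tau$, such that*

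$$\|\bar G\|\le1,\qquad\|G-\bar G\|\le C\delta.$$

*For each $\gamma\in[\delta^{1/5},1]$, the pair $(F^*,\bar G^*)$ lies with probability at least $1-C\gamma$ in a band of area at most $C\delta/\gamma^4$.*

*Proof.* Let $T=\{i:\operatorname{Inf}_iG>\sqrt\tau\}$, so $|T|\le k/\sqrt\tau$. Let $\bar G=\mathbb E[G\mid X_{-T}]$, and obtain $\tilde X$ from $X$ by resampling $X_T$. Then $\|F(X)-F(\tilde X)\|^2\le2k\sqrt\tau$. By (5),

$$\mathbb E|U_F(X)-U_F(\tilde X)|\le C\tau^{c_0}$$

for a suitable $c_0$. By (6), $\mathbb E|U_G(X)-U_G(\tilde X)|\le C\delta$.

Apply Lemma 1(a) with a constant $\gamma$ for which $4\gamma$ is below the Paley–Zygmund constant in (T1). This gives $\|G(X)-G(\tilde X)\|\le C\delta$. The left side equals $\sqrt2\|G-\bar G\|$.

Now let $\gamma\in[\delta^{1/5},1]$. By Lemma 1(b) and Markov's inequality, $(F,\bar G)\in S(\psi,C\delta/\gamma^3)$ outside probability $6\gamma$. Apply (4) with $w=\delta$. The additional error is $C\tau^{1/4}\delta^{-3}\le C\delta$. ∎

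### A.3 From a Thin Band to a Small Jacobian

From now on, $Y_1,Y_2,\dots$ are independent standard Gaussian vectors. For Gaussian polynomials $A,B$, put

$$\mathcal J=(\partial_{Y_2}A\,\partial_{Y_3}B-\partial_{Y_3}A\,\partial_{Y_2}B)(Y_1),\qquad J(A,B)=\|\mathcal J\|.$$

**Lemma 3.** *Let $A,B$ be standardized Gaussian polynomials of degree at most $k$.*

*(a) If $\Pr[(A,B)\in S]\ge1/2$ for a Borel set $S$, then $J(A,B)\le C\operatorname{area}(S)$.*

*(b) For Borel $E\subset\mathbb R$ of Lebesgue measure $|E|$, we have $\Pr[A\in E]\le C|E|^c$.*

*Proof.* Consider $\Phi(z)=(A,B)(z_1Y_1+z_2Y_2+z_3Y_3)$ on the unit sphere in $\mathbb R^3$. By Bézout's theorem, each fiber contains at most $2k^2$ points with nonzero Jacobian. The area formula gives

$$\int\mathbf 1_S(\Phi)\,|\operatorname{Jac}\Phi|\le2k^2\operatorname{area}(S).$$

By rotation invariance, the expectation of the left side is $4\pi\,\mathbb E[\mathbf 1_S((A,B)(Y_1))|\mathcal J|]$. By (T2), $|\mathcal J|\ge c\|\mathcal J\|$ with probability at least $3/4$. This proves (a).

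The same argument on a circle gives $\mathbb E[\mathbf 1_E(A(Y_1))|\partial_{Y_2}A(Y_1)|]\le C|E|$. Since $\|\partial_{Y_2}A(Y_1)\|\ge1$, (T2) gives $\Pr[A\in E]\le C|E|/s+Cs^{1/k}$ for all $s>0$. Optimizing over $s$ proves (b). ∎

### A.4 From a Small Jacobian to a Common Score

We first need an exact statement on a sphere. The degree of a polynomial function on a sphere is the least degree of a polynomial representing it.

**Lemma 4.** *Let $f,g$ be real polynomial functions on the unit sphere in $\mathbb R^m$, $m\ge3$. Suppose $f$ is nonconstant and $df\wedge dg=0$ on the sphere. Then $f=P_0(h)$ and $g=Q_0(h)$ for a real polynomial function $h$ and real polynomials $P_0,Q_0$ with $\mathbb R(P_0,Q_0)=\mathbb R(t)$. Degrees multiply in these compositions.*

*Proof.* The ring $\mathcal A=\mathbb C[z]/(\sum z_j^2-1)$ is an integrally closed domain, since the complex sphere is smooth and irreducible. A representative has least degree exactly when its top form is not divisible by the prime polynomial $\sum z_j^2$. So degree is additive on products, and the units of $\mathcal A$ are constants.

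Stereographic coordinates identify the function field of the real sphere with a rational function field. By the Jacobian criterion, its subfield $\mathbb R(f,g)$ has transcendence degree one. The extended Lüroth theorem [20] says that every such subfield is $\mathbb R(h)$ for some $h$. Write $f=P_0(h)$ and $g=Q_0(h)$ with $P_0,Q_0$ rational.

Suppose $P_0$ has two distinct poles on the Riemann sphere. Take a Möbius function $\mu$ with its zero at one and its pole at the other. Both $\mu$ and $1/\mu$ are integral over $\mathbb C[P_0]$. Then $\mu(h)$ is a nonconstant unit of $\mathcal A$, which is impossible.

So $P_0$ has one pole, necessarily fixed by conjugation. A real Möbius change of $h$ moves it to infinity. Now $P_0$ is a polynomial, so $h$ is integral over $\mathbb R[f]$ and lies in $\mathcal A$. If $Q_0=Q_1/Q_2$ in lowest terms, Bézout's identity shows that $Q_2(h)$ is a unit. Hence $Q_2$ is constant. ∎

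**Lemma 5.** *Let $A,B$ be standardized Gaussian polynomials of degree at most $k$, with $J(A,B)\le\delta$ and $0<\delta\le1$. There are*

- *an integer $1\le e\le\deg A$ and a standardized Gaussian polynomial $H$ of degree at most $e$,*
- *polynomials $P,Q$ of degree at most $k/e$,*
- *a monic polynomial $R$ and a bivariate polynomial $L$, of degrees at most $C$, with $|L|\le C\delta^{-1/2}$,*

*such that*

$$\|A-P(H)\|+\|B-Q(H)\|+\|R(A)H-L(A,B)\|\le C\delta^c.$$

*Proof.* We restrict to a random sphere of fixed dimension. There we find an exact solution that passes the same finite list of algebraic tests. An explicit formula for the score then carries the conclusion back to the full space.

**Step 1: the tests.** Put $m=(k^2+1)^3+2$. Let $\mathcal V$ be the space of pairs $(f,g)$ of polynomial functions of degree at most $k$ on the unit sphere in $\mathbb R^m$, with the $L^2$ norm of the uniform probability measure.

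For $O\in SO(m)$ with columns $o_1,\dots,o_m$, put $w=o_{m-1}+\mathrm i\,o_m$. If $x=o_n$ with $n\le m-2$, the whole line $x+sw$ lies on the complex sphere. Let $f_j(x)$ be the coefficient of $s^j$ in $f(x+sw)$. For $1\le e\le p\le k$, define

$$h_{p,e}=\operatorname{Re}\Big\{f_p^{\,e}\,[v^e]\Big(1+\sum_{j=1}^e\frac{f_{p-j}}{f_p}v^j\Big)^{e/p}\Big\},\tag7$$

where $[v^e]$ extracts a coefficient. The expression in braces is a polynomial. Its monomials are $f_p^{e-n}f_{p-j_1}\cdots f_{p-j_n}$ with $j_1+\dots+j_n=e$.

Let $\mathcal M$ range over nonempty sets of monomials $\mu(t,y_1,y_2)$ with all exponents at most $k^2$. Our *tests* are the averages over $O$ of the following quantities:

- $u_0$: the squared Jacobian of $(f,g)$ at $o_1$ in the directions $o_2,o_3$;
- $u_j$, for $1\le j\le k$: the quantity $|f_j(o_1)|^2$;
- $u_{p,e,\mathcal M}$: the squared determinant of $\big[\mu(h_{p,e},f,g)(o_n)\big]_{\mu\in\mathcal M,\ n\le|\mathcal M|}$.

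Each test is a nonnegative polynomial on $\mathcal V$. Their number $n_0$ depends only on $k$.

Let $\Xi\in\mathcal V$ be the random pair $z\mapsto(A,B)(\sum z_jY_j)$, so $\mathbb E|\Xi|^2=2$. By rotation invariance, the mean of each test at $\Xi$ can be computed with $O=I$. Put $W=Y_{m-1}+\mathrm iY_m$. Then $f_j(o_n)=\partial_W^jA(Y_n)/j!$, and (7) defines, for each $W$, a Gaussian polynomial $H_W$ with $h_{p,e}(o_n)=H_W(Y_n)$. We obtain

$$\mathbb Eu_0=J(A,B)^2,\qquad\mathbb Eu_j=2^j\sum_n\binom nj\|A^{=n}\|^2,\qquad\mathbb Eu_{p,e,\mathcal M}=|\mathcal M|!\ \mathbb E\,\Gamma_{\mathcal M}(H_W).\tag8$$

Here $A^{=n}$ is the Hermite component of degree $n$, and $\Gamma_{\mathcal M}(H)$ is the Gram determinant of the functions $\mu(H,A,B)$, $\mu\in\mathcal M$. The middle formula uses the orthogonality of the complex monomials $W^\nu$, with $\mathbb E|W^\nu|^2=2^{|\nu|}\nu!$. The last is Andréief's identity.

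**Step 2: an exact solution.** Fix a large constant $N\ge10$. One of the $n_0+1$ disjoint intervals $(\epsilon^N,\epsilon)$ with $\epsilon=\delta^{N^{-j}}$, $1\le j\le n_0+1$, contains none of the means (8). Fix this $\epsilon$, so that $\delta^{1/N}\le\epsilon\le\delta^c$. Call a test *small* if its mean is at most $\epsilon^N$, and *large* otherwise. Then $u_0$ is small and $u_1$ is large.

We claim that at some point of $\mathcal V$ exactly the small tests vanish. Each test evaluated at $\Xi$ is a Gaussian polynomial of bounded degree. By (T2) and Markov's inequality, some realization of $\Xi$ has norm at most $C$, all large tests at least $c\epsilon$, and all small tests at most $C\epsilon^N$. These constants do not depend on $N$.

If the claim were false, (T4) would give

$$\Big(\prod_{\text{large}}u\Big)^{N_0}\le C\sum_{\text{small}}u$$

on that ball. We may take $N_0$ uniform over the finitely many partitions of the tests. For $N>n_0N_0$ and small $\delta$, this is a contradiction.

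**Step 3: the tests at the exact solution.** Let $(f,g)$ be the point just found. Since $u_0=0$ and $u_1\ne0$, Lemma 4 gives $h,P_0,Q_0$. Put $p=\deg f$, $e=\deg h$ and $r=p/e$. Shift $h$ so that $P_0=\kappa t^r+\cdots$ has no term in $t^{r-1}$.

Let $h^{\rm top}$ be the top form of $h$. Up to scaling, $w$ ranges over the cone $\sum z_j^2=0$, so $h^{\rm top}(w)\ne0$ for almost every $O$. For such $O$ we have $f_p=\kappa h^{\rm top}(w)^r$, and as $s\to\infty$,

$$\Big(\frac{f(x+sw)}{f_ps^p}\Big)^{1/r}=\frac{h(x+sw)}{h^{\rm top}(w)s^e}\big(1+\mathcal O(s^{-2e})\big).$$

Comparing coefficients of $s^{-e}$ gives

$$h_{p,e}(x)=\lambda(O)h(x),\qquad\lambda(O)=\kappa^e\operatorname{Re}\big(h^{\rm top}(w)^{p-1}\big).$$

The analytic function $\lambda$ is not identically zero, since $w$ can be multiplied by any phase. So it is nonzero almost everywhere.

Next, the map $O\mapsto(h(o_1),\dots,h(o_{m-2}))$ has full rank almost everywhere. For each $n$, the gradient of $h$ at $o_n$ generically has a nonzero component orthogonal to $o_1,\dots,o_{m-2}$. Moving $o_n$ in that direction changes only the $n$th value.

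Call $\mathcal M$ *independent* if the polynomials $\mu(t,P_0(t),Q_0(t))$, $\mu\in\mathcal M$, are linearly independent. The last two paragraphs show that $u_{p,e,\mathcal M}$ is large exactly when $\mathcal M$ is independent.

Also $u_p$ is large, so $e\le p\le\deg A$. If $p<k$, then $u_{p+1}$ is small. In all cases, (8) shows that $\tilde A=\sum_{n\le p}A^{=n}$ satisfies $\|A-\tilde A\|^2\le\epsilon^N$.

**Step 4: the score.** Define $\tilde H_W$ by (7) with $\tilde A$ in place of $A$. Since $\partial_W^{p-j}\tilde A$ has degree at most $j$, the polynomial $\tilde H_W$ has degree at most $e$. The middle formula in (8) and (T1) give

$$\mathbb E\|H_W\|^2\le C,\qquad\mathbb E\|H_W-\tilde H_W\|^2\le C\epsilon^N.$$

Each $\Gamma_{\mathcal M}(H_W)$ is a nonnegative Gaussian polynomial of bounded degree in $(Y_{m-1},Y_m)$. By (T1), $\Gamma_{\mathcal M}$ is Lipschitz on polynomials of bounded degree and norm. Using (T2) and Markov's inequality, we can therefore fix $W$ so that $\tilde H=\tilde H_W$ has norm at most $C$ and

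$$\Gamma_{\mathcal M}(\tilde H)\ge c\epsilon\ \text{ for independent }\mathcal M,\qquad\Gamma_{\mathcal M}(\tilde H)\le C\epsilon^{N/2}\ \text{ otherwise}.$$

Suppose $\mathcal M$ is independent and $\mathcal M\cup\{\mu\}$ is not. A squared distance to a span is a ratio of Gram determinants. So $\mu(\tilde H,A,B)$ is within $C\epsilon^2$ of a combination of the functions indexed by $\mathcal M$. The coefficients are at most $C\epsilon^{-1/2}$, because the least eigenvalue of their Gram matrix is at least $c\epsilon$.

Apply this with $\mathcal M=\{1,t,\dots,t^{\lfloor k/e\rfloor}\}$ and $\mu=y_1$ or $y_2$. This approximates $A$ and $B$ by polynomials in $\tilde H$ of the required degree.

For the last relation, note that $\mathbb R[t]$ is free over $\mathbb R[P_0]$ with basis $1,\dots,t^{r-1}$. The powers $1,\dots,Q_0^{r-1}$ form a basis of $\mathbb R(t)$ over $\mathbb R(P_0)$, and their coordinates have degree at most $k$ in $P_0$. Cramer's rule gives

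$$tR_0(P_0)=L_0(P_0,Q_0),$$

with $R_0\ne0$ and all exponents at most $k^2$. Start with a maximal independent set of monomials in $y_1,y_2$, and add $t,ty_1,ty_1^2,\dots$ until the set first becomes dependent. We obtain a monic $R$ and a polynomial $\tilde L$, with coefficients at most $C\epsilon^{-1/2}$, such that

$$\|R(A)\tilde H-\tilde L(A,B)\|\le C\epsilon^2.$$

Finally, $\operatorname{Var}\tilde H=\Gamma_{\{1,t\}}(\tilde H)\ge c\epsilon$. Standardizing $\tilde H$ leaves all three errors below $C\epsilon$, and gives $|L|\le C/\epsilon\le C\delta^{-1/2}$. ∎

### A.5 The Score Has the Same Ranking

**Lemma 6.** *Let $A,H$ be standardized Gaussian polynomials of degree at most $k$. Suppose $\|A-P(H)\|\le\epsilon$ with $\deg P\le k$, and $\Pr[|H-\phi(A)|>\epsilon]\le\epsilon$ for a Borel function $\phi$. Then $D(A,H)\le C\epsilon^c$ or $D(A,-H)\le C\epsilon^c$.*

*Proof.* Join $Y_1,Y_2,Y_3,Y_4$ by the three quarter circles $Y_j\cos\theta+Y_{j+1}\sin\theta$. Each point of this path is a standard Gaussian vector. Let $a(\theta),h(\theta)$ be the values of $A,H$ along it. On each quarter circle, $a$, $h$ and $a-P(h)$ are trigonometric polynomials of bounded degree, so their $C^1$ norms are bounded by $C$ times their $L^2$ norms.

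Put $\beta=\epsilon^{1/(k+4)}$. By Markov's inequality and (T2), the following hold outside probability $C\beta^c$:

- $|a'|,|h|\le1/\beta$ and $|a-P(h)|\le\epsilon/\beta$ along the path.
- The set $E=\{\theta:|h-\phi(a)|>\epsilon\}$ has length at most $\epsilon/\beta$.
- The four values $A(Y_j)$ differ pairwise by at least $\beta$, and the $H(Y_j)$ are distinct.

On this event $a(E)$ has outer measure at most $\epsilon/\beta^2$. By (3), $P$ has Lipschitz constant at most $\ell=C\beta^{-k}$ on $[-1/\beta,1/\beta]$.

Suppose three of the four points have values $h_1<h_2<h_3$ and $a_2>\max(a_1,a_3)$. There is a subarc on which $h$ passes between $h_1$ and $h_2$ while staying in $[h_1,h_2]$. At its ends, $a$ is within $2\epsilon/\beta$ of $a_1$ and of $a_2$. So $a$ attains on it every value

$$y\in[a_2-2\beta/3,\ a_2-\beta/3].$$

At such a point $|P(h)-P(h_2)|\ge\beta/4$, and hence $h\le h_2-\beta/(4\ell)$. Using $h_3$ in the same way, $y$ is also attained at a point where $h\ge h_2+\beta/(4\ell)$. Since $\beta/(4\ell)>\epsilon$, one of these two points lies in $E$. Thus $\beta/3\le\epsilon/\beta^2$, which is false for small $\epsilon$. The case $a_2<\min(a_1,a_3)$ is symmetric.

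So $A$ is a monotone function of $H$ on the four points. The independent pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$ are then both concordant or both discordant. With $D=D(A,H)$, this gives $2D(1-D)\le C\epsilon^c$. Finally, $D(A,-H)=1-D$. ∎

**Lemma 7.** *Let $A,B$ be standardized Gaussian polynomials of degree at most $k$. Suppose $(A,B)$ lies with probability at least $1-\zeta$ in a band of area at most $\zeta$, where $\zeta>0$. Then there are $e,H,P,Q$ as in Lemma 5 with*

$$\|A-P(H)\|+\|B-Q(H)\|+D(A,H)\le C\zeta^c.$$

*Proof.* By Lemma 3(a), we may apply Lemma 5 with $\delta=\sqrt\zeta$. It gives $|L|\le C\zeta^{-1/4}$.

The half-width of the band exceeds $\sqrt\zeta$ only on a set of measure at most $\sqrt\zeta$. By Lemma 3(b), its center line $b$ satisfies $|B-b(A)|\le\sqrt\zeta$ outside probability $C\zeta^c$.

Since $R$ is monic, (3) gives $\|R(A)\|\ge c$. For a small enough constant $c_1$, (T2) and Markov's inequality show that outside probability $C\zeta^c$,

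$$|A|,|B|\le\zeta^{-c_1},\qquad|R(A)|\ge\zeta^{c_1},\qquad|R(A)H-L(A,B)|\le\zeta^{2c_1}.$$

On these events,

$$\Big|H-\frac{L(A,b(A))}{R(A)}\Big|\le\zeta^{c_1}+C\zeta^{1/4-Cc_1}\le C\zeta^{c_1}.$$

Apply Lemma 6, and replace $H$ by $-H$ if necessary. ∎

### A.6 Returning to the Bins

**Lemma 8.** *Let $F$ be a standardized model of order at most $k$ with influences at most $\sigma\le c$. Let $H$ be a standardized Gaussian polynomial of degree at most $e\le k$, with $\|F^*-P(H)\|\le\sigma$ and $\deg P\le k$. There is a standardized model $H_0$ of order at most $e$ such that*

$$D(F,H_0)\le D(F^*,H)+C\sigma^c,\qquad\|G-Q(H_0)\|\le\|G^*-Q(H)\|+C\sigma^c.$$

*The second bound holds whenever $G$ has order at most $k$, norm at most 1 and influences at most $\sigma$, and $Q$ has degree at most $k$ with $|Q|\le C$.*

*Proof.* Write $\nabla_i$ for the gradient in the Gaussian variables of feature $i$, and put $E=F^*-P(H)$. The Hermite expansion gives $\|\nabla E\|+\|\nabla^2E\|\le C\sigma$. By (3), $|P|\le C$. Also $\|P'(H)\|\ge c$, since $P(H)$ has variance near 1.

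We have $\|\nabla_iF^*\|^2\le\sigma$ and $\nabla_i^2F^*=0$. Differentiating gives

$$P'(H)\nabla_iH=\nabla_iF^*-\nabla_iE,\qquad P'(H)\nabla_i^2H=-P''(H)\,\nabla_iH\otimes\nabla_iH-\nabla_i^2E.$$

Apply (2) to each entry and use $\sum_i\|\nabla_iH\|^2\le k$. This yields

$$\|\nabla_iH\|^2\le C\sigma,\qquad\sum_i\|\nabla_i^2H\|^2\le C\sum_i\|\nabla_iH\|^4+C\sigma^2\le C\sigma.$$

The last sum bounds the squared norm of all Hermite terms of $H$ that have degree at least two in some group. Delete these terms and standardize. The result is $H_0^*$ for a model $H_0$ of order at most $e$, with influences at most $C\sigma$ and $\|H-H_0^*\|\le C\sqrt\sigma$.

The rank bound follows from (3) and (5). The other bound follows from (T1) and from (T3) with $\Psi(y_1,y_2)=(y_1-Q(y_2))^2$. ∎

### A.7 Proof of Theorem 1

Take $\delta$ and $\bar G$ from Lemma 2, and put $\rho=\rho_k(F)\le1$. Write $\bar G=aF+tV$, where $0\le t\le1$ and, if $t>0$, $V$ is standardized and orthogonal to $F$. We claim that

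$$t\le C\rho^{-C}\delta.\tag9$$

This is clear unless $\delta/t$ is small, so assume that it is. Use Lemma 2 with $\gamma=(\delta/t)^{1/5}$. The map $(x,y)\mapsto(x,(y-ax)/t)$ takes bands to bands and divides areas by $t$. So $(F^*,V^*)$ lies with probability at least $1-C\gamma$ in a band of area at most $C\delta/(t\gamma^4)=C\gamma$. Lemma 7 gives $e,H,P,Q$ with errors at most $C\gamma^c$.

If $e>k/2$, then $P$ and $Q$ are affine. The centered orthonormal vectors $F^*,V^*$ would both be within $C\gamma^c$ of the line spanned by $H$, which is impossible. So $e\le k/2$. Since $\tau\le\delta\le\gamma$, Lemma 8 gives a model $H_0$ of order at most $k/2$ with

$$\rho\le D(F,H_0)\le C(\delta/t)^c.$$

This proves (9).

Now $\|G-aF\|\le\Delta:=C\rho^{-C}\delta$, so $G$ is within $2\Delta$ of $F$ or of $-F$. In the first case we are done. In the second, (T1) and Chebyshev's inequality give $D(F,G)\ge c-C\Delta^2$. Then $\Delta\ge c$, and the claim follows from $\|F-G\|\le2$. ∎

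*Optimality of the exponent.* Let $F$ and $V$ be standardized sums of $n$ products of $k$ uniform signs, with all $2n$ products using disjoint features. Put $G=F\cos\theta+V\sin\theta$ for $0<\theta<\pi$. As $n\to\infty$, the influences vanish and $D(F,G)\to\theta/\pi$, while $\|F-G\|=2\sin(\theta/2)$.

It remains to check that $\rho_k(F)\ge c$. A constant model has rank distance tending to 1. A standardized $H$ of order at most $k/2$ is orthogonal to $F$, so

$$Z=(F(X)-F(X'))(H(X)-H(X'))$$

has mean zero. Hence $\mathbb E|Z|=2\mathbb E[|Z|\mathbf 1_{Z<0}]\le C\sqrt{D(F,H)}$. For large $n$, the left side is at least $c$ by (T1) and (5).

### A.8 Proof of Theorem 2

Choose $H$ of order at most $k/2$ with $D(F,H)\le\delta$. By (5) it is nonconstant, so we may standardize it. By Lemma 2, it is within $C\delta^c$ of a model with influences at most $\sqrt\tau$. Then (T1), (T3) and (3) show that $H^2$ has distance at least $c$ from the span of $1$ and $H$.

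By (T1), $\Pr[|H|\ge M]\le\delta/2$ for $M=C(\log(1/\delta))^{k/4}$. Let $H'$ be the standardization of $H+H^2/(2M)$, which has order at most $k$. This transformation is strictly increasing on $(-M,M)$, so $D(H,H')\le\delta$. Also $\|H-H'\|\ge c/M$.

Both $H$ and $H'$ are within rank distance $2\delta$ of $F$, and one of them has distance at least $c/(2M)$ from $F$ in norm. ∎

### A.9 Proof of Theorem 3 and Corollary 3.1

Apply Lemma 2 with $\gamma=\delta^{1/5}$. Then apply Lemma 7 to $(F^*,\bar G^*/\|\bar G\|)$ with $\zeta=C\delta^{1/5}$. The resulting coefficients are bounded by (3). Lemma 8, with $\sigma=C\delta^c\ge\sqrt\tau$, transfers all three bounds to the bins. Since $\|G-\bar G\|\le C\delta$, this proves the theorem.

For the corollary, let $e$ be the least integer such that, along some subsequence, models $H_n$ of order at most $e$ satisfy $D(F_n,H_n)\to0$. Then $e\le k$, and $e\ge1$ by (5). Pass to this subsequence and standardize $H_n$. Its influences tend to zero by Lemma 2. Minimality and the triangle inequality give $\liminf\rho_e(H_n)>0$. Part 1 now follows from Theorem 1.

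For part 2, apply Theorem 3 to $(H_n,G_n)$. It gives standardized $H_n'$ of order at most $e$, with $D(H_n,H_n')\to0$ and $\|G_n-Q_n(H_n')\|\to0$. By part 1, $\|H_n'-H_n\|\to0$. The $Q_n$ have bounded degrees and coefficients, so (T1) completes the proof. ∎

### A.10 Proof of Theorem 4

Let $T=\{i:\operatorname{Inf}_iF+\operatorname{Inf}_iG>\delta\}$, so $|T|\le2k/\delta$. For $i\notin T$, let $I_i$ be the sum of these two influences conditional on $X_T$. Jensen's inequality and (T1) give

$$\mathbb E\sum_{i\notin T}I_i^2\le C\sum_{i\notin T}(\operatorname{Inf}_iF+\operatorname{Inf}_iG)^2\le C\delta.$$

Put $\gamma=\delta^{c_1}$ with $c_1\le1/1000$, and take the band of Lemma 1(b). For all $x_T$ outside probability $C\gamma$:

- every $I_i$ is at most $\delta^{1/4}$;
- both conditional standard deviations are at most $1/\gamma$;
- the band has conditional probability at least $3/4$.

Fix such an $x_T$. If one standard deviation is at most $\gamma$, approximate that model by a constant and take $H$ to be the other model, with $e=k$.

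Otherwise, standardize both conditional models. Their influences are at most $\delta^{1/5}$. Apply (4) with $w=\delta^{1/40}$. Their Gaussian versions lie with probability at least $1/2$ in a set of area at most $C\delta^{1/40}\gamma^{-4}$. By Lemma 3(a), their Jacobian norm is at most $\delta^{1/50}$.

Lemmas 5 and 8 now give a common score with errors at most $C\delta^{c_2}$, where $c_2$ does not depend on $c_1$. Undoing the standardization costs a factor of at most $1/\gamma$. Choose $c_1\le c_2/2$. ∎

### A.11 Proof of Theorem 5

A positive multiple of $F$ satisfies all constraints, so the algorithm stops by $e=k$. For a model $G$ of order at most $k$, the set of misranked pairs is determined by $F$ and by two homogeneous halfspaces in dimension $K$. These sets therefore have VC dimension at most $CK$.

For a class of VC dimension $v$, with probability at least $1-\beta$, every member that misses $n$ independent samples has probability at most $C(v\log n+\log(1/\beta))/n$ [26]. Hence the solution satisfies

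$$D(F,G)\le C\,\frac{K\log n+\log(1/\beta)}n.$$

If $G$ is nonconstant, apply Theorem 1 to its standardization. If $G$ is constant, then $D(F,G)\ge c$ by (T1), and the bound is trivial. ∎
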